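# The Price of a Fixed Order in Adversarial Multi-Target Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an adversary, the value of reaching several targets in any order is the best of the values for prescribed orders. Hirsch, Sharpless and Herbert observed that this decomposition fails with an adversary. We ask how much time is lost by using it anyway, for time-invariant dynamics and static point targets. For state-independent dynamics in $\mathbb R^n$ whose Hamiltonian is even and positive away from zero, we show that stretching the horizon by a factor depending only on $n$ makes up the loss. Our factor is very large, but it is independent of the number of targets and of the dynamics. The proof rests on a new theorem about packing box-shaped moats around a point set. For nonlinear systems with finite, symmetric robust travel times, we bound the loss by a factor $2(1+\ln N)$ for $N$ targets, and by the sharp factor $5/3$ for two. Without symmetry, or without continuous trajectories, the factor can be of order $N$.

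## I. INTRODUCTION

Hamilton-Jacobi reachability (HJR) solves a control task through a differential game between a controller and an adversarial disturbance. Tasks with several targets can be broken into single-target computations. This was shown in [1] for the reach-reach (RR) task, in which two targets are to be reached in either order. The subsequent note [2] treats $N$ targets (see also [3]). Its algorithms solve $N$ equations when the order is prescribed and $2^N-1$ when it is free.

With no adversary, the any-order value is the maximum of the prescribed-order values. A counter-example in [1], built from time-varying targets, shows that an adversary destroys this identity. It does not say whether the identity remains approximately true. We therefore ask the following question. *If the controller must announce the order in advance, but may still use feedback along the way, by what factor must the horizon be lengthened?* We call this factor the price of a fixed order.

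For graph games with singleton targets, a controller that can win can do so in a fixed order [4, Sec. 3.1.2]. That result concerns feasibility and does not bound the time lost. Prescribed orders and the choice of an order also arise in successive pursuit games [5]–[7]. We know of no earlier study of the price in HJR.

A crude bound is the ratio of the largest possible speed to the speed that the controller can guarantee. This ratio blows up when the disturbance nearly cancels the control in some directions, which is exactly when a free order is most useful. Our bounds do not involve it.

The proofs let the adversary defend a family of disjoint moats around the targets. Moat packings are classical lower bounds in geometric optimization [8], [9], but the classical moats follow unions of balls. An adversary cannot in general defend their re-entrant corners. Our main technical result is that box-shaped moats, which it can defend, suffice up to a constant depending on the dimension.

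**Contributions:** for time-invariant dynamics and static point targets, (i) we restore the order decomposition up to a dimensional stretching of time, for state-independent dynamics with an even, positive Hamiltonian; (ii) we bound the any-order time from below by a spanning tree, for nonlinear systems in which the adversary can slow each of several outputs separately; and (iii) for nonlinear systems with finite, symmetric travel times, we find the exact worst-case price for two targets and a logarithmic bound for $N$ targets.

**Structure:** Section II fixes the setting, and Section III defines the price. Section IV states the theorems, and Section V illustrates their scope. The appendix contains the proofs.

## II. HJR SETUP AND BACKGROUND

**Notation.** Bold letters denote signals and trajectories. For a finite set $Z\subset\mathbb R^m$, $\operatorname{mst}(Z)$ is the $\ell_1$ length of a minimum spanning tree of $Z$.

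### A. Setup

The dynamics are $\dot{\mathbf x}=f(\mathbf x,\mathbf u,\mathbf d)$ on $\mathbb R^n$, with measurable inputs $\mathbf u:[0,\infty)\to\mathcal U$ and $\mathbf d:[0,\infty)\to\mathcal D$.

**Assumption 1.** $\mathcal U$ and $\mathcal D$ are compact and $f$ is continuous. Uniformly in $(u,d)$, $f$ is locally Lipschitz in $x$ and grows at most linearly in $x$.

**Definition 1** (Strategy [10]). An adversary strategy is a non-anticipative map $\sigma$ from controls to disturbances: controls that agree a.e. on $[0,s]$ have images that agree a.e. on $[0,s]$.

The Hamiltonian of this game is
$$H(x,p):=\max_{u\in\mathcal U}\min_{d\in\mathcal D}p\cdot f(x,u,d).$$

### B. The reach value and the travel time

Fix a norm $\|\cdot\|$. With $\mathbf x$ the trajectory from $x$ under $\mathbf u$ and $\sigma[\mathbf u]$, set
$$V_{\rm R}(x,y,T):=\inf_\sigma\sup_{\mathbf u}\max_{s\in[0,T]}\big(-\|\mathbf x(s)-y\|\big).$$
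This function is nondecreasing in $T$ and continuous in $(x,T)$ [11]. It vanishes when the controller can force the state arbitrarily close to $y$ by time $T$. The *robust travel time* is
$$\rho(x,y):=\inf\{T\ge0:V_{\rm R}(x,y,T)=0\}.$$

## III. COMPOSITE TASKS: FREE AND FIXED ORDERS

### A. Payoffs and value functions

Let $y_0,\dots,y_N$ be distinct points. The system starts at $y_0$, and the target functions are $r_i(x):=-\|x-y_i\|$ for $1\le i\le N$. For a permutation $\pi$ of $\{1,\dots,N\}$, define
$$V_{\rm any}(T):=\inf_\sigma\sup_{\mathbf u}\ \min_i\max_{s\in[0,T]}r_i(\mathbf x(s)),$$
$$V_\pi(T):=\inf_\sigma\sup_{\mathbf u}\ \max_{0\le s_1\le\dots\le s_N\le T}\min_i r_{\pi(i)}(\mathbf x(s_i)),$$
and $V_{\rm ord}:=\max_\pi V_\pi$. For $N=2$, $V_{\rm any}$ and $V_\pi$ are the values $V_{\rm RR}$ and $V_{\rm ORR}$ of [1].

Let $\Theta_{\rm any}$, $\Theta_\pi$ and $\Theta_{\rm ord}$ be the infima of the horizons at which the respective values vanish. These times do not depend on the norm. The *price of a fixed order* is $\Theta_{\rm ord}/\Theta_{\rm any}\ge1$.

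With $\pi(0):=0$, Lemma 1 gives
$$\Theta_\pi=\sum_{i=1}^N\rho(y_{\pi(i-1)},y_{\pi(i)}).\tag{1}$$
Thus $\Theta_{\rm ord}$ is the value of a traveling salesman path problem, while $\Theta_{\rm any}$ is the value of a game.

### B. Failure for static point targets

The order decomposition fails even for two static points and an arbitrarily weak adversary.

**Counter-Example.** Let $\dot{\mathbf x}=(1+\mu)\mathbf u+\mu\mathbf d$ in $\mathbb R^2$, where $\mu>0$, $\mathcal U=[-1,1]^2$, and $\mathcal D$ is the Euclidean unit disc. Then $H(p)=(1+\mu)\|p\|_1-\mu\|p\|_2\ge\|p\|_1$, with equality on the axes. By Lemma 2, $\rho(x,y)=\|y-x\|_\infty$. For $y_0=(0,0)$, $y_1=(3,1)$ and $y_2=(1,3)$, (1) gives $\Theta_{\rm ord}=5$.

Now apply $\mathbf u\equiv(1,1)$. Both coordinates increase, and their sum increases at rate at least $2+(2-\sqrt2)\mu$. The state therefore hits the segment from $(4,0)$ to $(0,4)$. Each point of this segment is within travel time $1$ of some target, and the other target takes $2$ more. Hence
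$$\Theta_{\rm any}\le3+\frac4{2+(2-\sqrt2)\mu}<5.\tag{2}$$
The adversary can slow either coordinate to unit speed, but not both at once.

## IV. THEORETICAL RESULTS

Our main result is an approximate form of the failed decomposition.

**Theorem 1.** *Suppose $f$ does not depend on $x$, and $H(-p)=H(p)>0$ for all $p\neq0$. Define the $r_i$ using the norm $\|v\|_H:=\max\{p\cdot v:H(p)\le1\}$. There is a constant $C_n$, depending only on $n$, such that for all $N$, all $y_0,\dots,y_N$ and all $T\ge0$,*
$$V_{\rm ord}(T)\le V_{\rm any}(T)\le V_{\rm ord}(C_nT).$$
*In particular, the price of a fixed order is at most $C_n$.*

The proof is in Appendix C. The hypotheses hold for $f=u+d$ whenever $\mathcal U$ and $\mathcal D$ are convex and symmetric about the origin, and $\mathcal D$ lies in the interior of $\mathcal U$. No lower bound on the controller's margin is needed.

Theorem 1 comes from the following statement about nonlinear systems.

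**Theorem 2.** *There is a constant $c_m>0$, depending only on $m$, with the following property. If $\zeta:\mathbb R^n\to\mathbb R^m$ is $C^1$ and $H(x,\pm\nabla\zeta_j(x))\le1$ for all $x$ and $j$, then*
$$\Theta_{\rm any}\ge c_m\operatorname{mst}\{\zeta(y_0),\dots,\zeta(y_N)\}.$$
*If also $\rho(x,y)\le L\|\zeta(x)-\zeta(y)\|_1$ for all $x,y$, then a depth-first order $\pi$ of the minimum spanning tree, rooted at $y_0$, satisfies $\Theta_\pi\le(2L/c_m)\,\Theta_{\rm any}$.*

The proof is in Appendix C. The first hypothesis lets the adversary limit any *one* output in *one* direction, while the other outputs may move as fast as the dynamics allow. The conclusion is that, over a whole tour, this is as good as limiting all outputs simultaneously, up to a constant.

The geometric ingredient is as follows. For a box $B=\prod_j[a_j,b_j]$, write $B^s:=\prod_j[a_j-s,b_j+s]$. A *box moat of width $w$* is a set $B^w\setminus\operatorname{int}B$. Its inner box is $B$ and its outer box is $B^w$.

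**Theorem 3.** *There is a constant $c_m>0$, depending only on $m$, with the following property. For every $Z=\{z_0,\dots,z_k\}\subset\mathbb R^m$ and $\delta\ge0$, there are finitely many pairwise disjoint box moats such that:*

1. *no outer box contains $z_0$;*
2. *the interior of each inner box contains $z_i+[-\delta,\delta]^m$ for some $i\ge1$;*
3. *the widths sum to at least $c_m\operatorname{mst}(Z)-k\delta$.*

The proof is in Appendix B. It gives $1/c_m=2^{m^{O(m)}}$, and $C_n$ is of the same order. The content of Theorems 1–3 is thus their uniformity. For numerical purposes the next bounds are far better.

**Theorem 4.** *Suppose $\rho$ is finite and, for some $K\ge1$, $\rho(y,x)\le K\rho(x,y)$ for all $x,y\in\mathbb R^n$.*

*(a) The order $\pi$ that always proceeds to the $\rho$-nearest unvisited target satisfies*
$$\Theta_\pi\le(K+1)(1+\ln N)\,\Theta_{\rm any}.$$

*(b) If $K=1$ and $N=2$, then $\Theta_{\rm ord}\le\frac53\Theta_{\rm any}$. The constant $5/3$ cannot be lowered.*

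The proof is in Appendix D. The order in (a) needs only the $N$ single-target value functions.

## V. EXAMPLES

### A. Example 1: Titration with uncertain rates

As an idealized titration model, let $x$ hold the levels of $n$ agents, and let the targets be combinations that a protocol must visit. Take
$$\dot{\mathbf x}=\mathbf u+\mu(\mathbf x)(\mathbf u+\mathbf d),$$
where $\mathcal U=[-1,1]^n$, $\mathcal D$ is the Euclidean unit ball, and $\mu\ge0$ is bounded and Lipschitz.

Here $H(x,\pm e_j)=1$, and $u=\operatorname{sign}(p)$ ensures $p\cdot f\ge\|p\|_1$. Lemma 2 gives $\rho(x,y)=\|y-x\|_\infty$. Theorem 2 then applies with $\zeta(x)=x$ and $L=1$, and Theorem 4 applies with $K=1$. Neither bound depends on $\mu$, whereas comparing speeds gives only $1+2\sup\mu$.

### B. Example 2: Asymmetric travel times

Let $n=N$ and $K\ge1$. Let $\mathcal U=[-1,1]^N$, let $\mathcal D$ be the probability simplex, and take
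$$\dot{\mathbf x}_j=\big(K-(K-1)\mathbf d_j\big)\max\{\mathbf u_j,0\}+K\min\{\mathbf u_j,0\}.$$
Lemma 2 gives $\rho(x,y)=\max_j\max\{y_j-x_j,(x_j-y_j)/K\}$, so Theorem 4 applies with this $K$. Start at the origin, with the unit vectors as targets. Then $\Theta_{\rm ord}=N$.

While two targets $e_i,e_j$ remain, the controller can raise both coordinates at combined rate at least $K+1$. One of them reaches $1$ within time $2/K$. Lowering the other coordinate and then the first visits a target and returns to the origin within a further $2/K$.

Thus $\Theta_{\rm any}\le1+4(N-1)/K$, and the price is at least $\min\{N,K\}/5$. The linear dependence on $K$ in Theorem 4(a) is therefore necessary for $K\le N$.

### C. Example 3: Discontinuous motion

Consider a game on the finite set $\{y_0,\dots,y_N\}$. The controller may move to a state of its choice in time $L\ge1$. Alternatively, it may name two other states, and the adversary moves it to one of them in time $1$.

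All travel times equal $L$, so $\Theta_{\rm ord}=NL$. However, $\Theta_{\rm any}\le N-1+L$. The price tends to $N$ as $L\to\infty$, although $\rho$ is symmetric. Theorem 4 thus depends on the continuity of trajectories.

## VI. CONCLUSIONS

For static point targets and the systems of Theorems 1 and 2, the order decomposition survives an adversary up to a stretching of time that is independent of the number of targets. For all systems with finite, symmetric travel times, the stretching is at most logarithmic.

We have not determined whether that logarithm is necessary. Nor do we know the true growth of $C_n$: our only lower bound is $5/3$, in the plane. Obstacles, moving targets and targets of general shape are not covered here.

## APPENDIX

### A. Strategies for the two players

We use two standard operations, both carried out in the proof of [1, Theorem 1]. First, the adversary may switch strategies on first hitting a closed set, with the new strategy depending on the point hit. The result is non-anticipative. Second, once a control is fixed on $[0,s]$, any strategy induces a strategy for the game starting at time $s$.

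Continuity of $V_{\rm R}$ also gives the following fact.

$(*)$ If $0<w<\rho(x,y)$, then for all small $\eta>0$ and from every point within $\eta$ of $x$, the adversary can keep the state farther than $\eta$ from $y$ during $[0,w]$.

**Lemma 1.** *Let $x_0,\dots,x_l$ be points with $T=\sum_i\rho(x_{i-1},x_i)<\infty$. For every strategy and every $\varepsilon>0$, some control steers the state from $x_0$ to within $\varepsilon$ of $x_1,\dots,x_l$, in this order, by time $T$. Moreover, $\rho$ satisfies the triangle inequality, and (1) holds.*

*Proof.* By continuity, choose $\varepsilon=\varepsilon_l\ge\dots\ge\varepsilon_1>0$ so that $V_{\rm R}(z,x_i,\rho(x_{i-1},x_i))>-\varepsilon_i$ whenever $\|z-x_{i-1}\|<\varepsilon_{i-1}$. Respond to the induced strategies one leg at a time. This proves the first claim, the triangle inequality, and $(\le)$ in (1).

For $(\ge)$, take $w_i<\rho(y_{\pi(i-1)},y_{\pi(i)})$ and one $\eta$ that satisfies $(*)$ for every leg. The adversary defends $y_{\pi(i)}$ until the state first comes within $\eta$ of it, and then defends the next target. This gives $V_\pi(\sum_iw_i)\le-\eta$. ∎

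**Lemma 2.**

*(i) Let $\psi$ be $C^1$ with $H(x,\nabla\psi(x))\le1$ everywhere. For each initial state and all $T,\varepsilon>0$, some strategy ensures $\psi(\mathbf x(s))\le\psi(\mathbf x(0))+(1+\varepsilon)s$ on $[0,T]$.*

*(ii) Suppose that for every $p$ there is a $u$ with $p\cdot f(x,u,d)\ge p\cdot v$ for all $x,d$. Then $\rho(x,x+sv)\le s$ for all $x$ and $s\ge0$.*

*(iii) Under the hypotheses of Theorem 1, $\rho(x,y)=\|y-x\|_H$. For all $T,\varepsilon>0$, the adversary can ensure*
$$\|y-\mathbf x(s)\|_H\ge\|y-\mathbf x(0)\|_H-(1+\varepsilon)s\quad\text{on }[0,T].\tag{3}$$

*Proof.* (i) The trajectories stay in a compact set. There, choose a finitely-valued Borel map $d^*(x,u)$ with $\nabla\psi(x)\cdot f(x,u,d^*(x,u))\le1+\varepsilon/2$. On each interval $[t_k,t_{k+1})$ of a fine grid, play $\mathbf d(s)=d^*(\mathbf x(t_k),\mathbf u(s))$. Uniform continuity gives the claim.

(ii) This is extremal aiming [12]. Fix a strategy and a grid of step $h$. Let $p_k:=x+t_kv-\mathbf x(t_k)$, and on $[t_k,t_{k+1})$ use the control value associated with $p_k$. Then $\|p_{k+1}\|_2^2\le\|p_k\|_2^2+O(h^2)$, so the final error is $O(\sqrt h)$.

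(iii) If $\|v\|_H\le1$, then $H(p)\ge p\cdot v$ for all $p$, so (ii) gives $\rho(x,y)\le\|y-x\|_H$. Next choose $p$ with $H(p)\le1$ and $p\cdot(y-\mathbf x(0))=\|y-\mathbf x(0)\|_H$. Applying (i) to $\psi(x)=p\cdot x$ gives (3), and hence the reverse inequality. ∎

**Definition 2** (Barrier). A *barrier with delay $w>0$* consists of an open set $I$ and a closed set $O$ such that:

- $\overline I\subset\operatorname{int}O$ and $y_0\notin O$;
- from each point of $\partial O$, the adversary can keep the state out of $I$ during $[0,w]$.

Its *moat* is the closed set $O\setminus I$.

**Lemma 3.** *Consider finitely many barriers $(I_i,O_i,w_i)$ with pairwise disjoint moats. There is a strategy under which, for every control and every $T$, the delays of those barriers whose set $I_i$ is entered by time $T$ sum to at most $T$.*

*Consequently, if $V_{\rm any}(T)\ge-\delta$ and each $I_i$ contains the closed $\delta$-ball about some target, then $\sum_iw_i\le T$.*

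*Proof.* The adversary begins with a constant disturbance. It restarts whenever the state hits a moat other than the one hit most recently, including at the first hit. If it restarts at moat $i$ and the state lies on $\partial O_i$, it adopts the strategy of Definition 2. Otherwise it plays a constant.

On a bounded time interval the state stays in a compact set, where the speed is bounded and the moats are a positive distance apart. So there are only finitely many restarts on such an interval.

Suppose $I_i$ is entered, and let $s_i'$ be the infimum of the times spent in it. At $s_i'$ the state is in moat $i$, so the last restart $s_i\le s_i'$ took place at moat $i$. Just before $s_i$, the state is outside both that moat and $I_i$. Hence $\mathbf x(s_i)\in\partial O_i$.

No further restart occurs until strictly after $s_i'$, so $s_i'-s_i\ge w_i$. The intervals $[s_i,s_i']$ are disjoint, which proves the first claim.

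For the second claim, the open sets $I_i$ contain balls of some radius larger than $\delta$ about the same targets. Against this strategy, some control therefore enters all of them by time $T$. ∎

### B. Proof of Theorem 3

We grow boxes and merge them, as in the rectangle process of bootstrap percolation [13]. Boxes may touch at corners far from any point of $Z$, so touching is not a sufficient reason to merge. Instead, we let boxes overlap and merge them only along directed cycles, following Edmonds' branching algorithm [14]. We then show that the overlaps are sparse, and remove them by a random selection of the kind used in [15].

Assume $k\ge1$. Boxes may be degenerate. The *size* $\ell(B)$ of a box is the sum of its side lengths, and $B\vee B'$ is the smallest box containing $B$ and $B'$. Set
$$e(B,B'):=\ell(B)+\ell(B')-\ell(B\vee B')=\sum_j\big(\min\{b_j,b_j'\}-\max\{a_j,a_j'\}\big).$$
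This quantity is nondecreasing in each box, and it is nonnegative when the boxes meet. Below, $\operatorname{dist}$ and lengths refer to $\ell_1$, and $\Lambda:=8m$.

**Step 1: The growth process.** We maintain *clusters* $\alpha$, each consisting of a set $Z_\alpha$ and a box containing it. The sets partition $Z$. Initially every point is a cluster and is its own box.

For distinct clusters $\alpha,\beta$ with current boxes $B,B'$, draw an arc $\alpha\to\beta$ if
$$\Lambda\,e(B,B')\ge\operatorname{dist}(B,Z_\beta).\tag{4}$$
A *sink* is a cluster with no outgoing arc. The box of a sink contains no point of another cluster.

While at least two clusters remain, do the following.

- If there is a directed cycle, *merge* the clusters of a simple cycle. Take the union of their sets and the join $\vee$ of their boxes.
- Otherwise there is a sink. *Grow* all sinks of least size at unit speed, $B\mapsto B^s$, until a new arc appears or they reach the size of another sink.

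Arcs persist under growth and merging, except for those that become internal to a cluster. Each growth phase has positive, finite duration, and only finitely many phases separate two merges. So the process terminates.

The size at which growth occurs never decreases. To see this, suppose a phase ends at size $\lambda$. Any cycle that now appears contains a cluster that has just grown, or one formed by a merge since then. So all new clusters have size at least $\lambda$. An unmerged cluster that is now a sink was a sink before, so it also has size at least $\lambda$.

Call a cluster a *node* if it grows. For a node $\alpha$, let $B_\alpha$ be its initial box, $w_\alpha>0$ its total growth, and $\bar B_\alpha:=B_\alpha^{w_\alpha}$ its final box. Every singleton is a node. With the final cluster as root, the nodes form a tree under inclusion of their sets.

The *shells* of $\alpha$ are the boxes $B_\alpha^s$ with $0<s\le w_\alpha$. We give them the *weight* $ds$, so the total weight is $G:=\sum_\alpha w_\alpha$. Two shells are *unrelated* if their nodes have disjoint sets. Of two distinct related shells, one lies in the interior of the other.

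If $R$ is a shell of $\alpha$, and $R'$ is an unrelated shell with $\ell(R)\le\ell(R')$, then
$$\Lambda\,e(R,R')\le\operatorname{dist}(R',Z_\alpha).\tag{5}$$
Indeed, decrease the parameter of $R$ by $2\eta$ and that of $R'$ by $\eta$. The reduced $R$ is strictly smaller than the reduced $R'$, so it occurs earlier in the process. When the reduced $R'$ occurs, its cluster is a sink. It has no arc to the cluster containing $Z_\alpha$, whose box contains the reduced $R$. Monotonicity and the limit $\eta\to0$ give (5).

**Step 2: The growth pays for a spanning tree.** Consider a merge along a cycle with boxes $B_1,\dots,B_l$ and sets $Z_1,\dots,Z_l$, with indices taken modulo $l$. Let $\nu_j(t)$ be the number of these boxes whose $j$th side contains $t$. Define
$$E:=\sum_i\ell(B_i)-\ell\Big(\bigvee_iB_i\Big),\qquad P:=\sum_j\int(\nu_j(t)-1)^+dt,$$
$$D:=\sum_i\operatorname{dist}(B_i,Z_{i+1}).$$
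Joining the boxes one at a time gives $E\ge\sum_{i<l}e(B_i,B_{i+1})$. All the terms $e(B_i,B_{i+1})$ are nonnegative by (4). Starting elsewhere on the cycle also gives $E\ge e(B_l,B_1)$. Therefore $D\le2\Lambda E$.

Choose $q_i\in B_i$ and $p_{i+1}\in Z_{i+1}$ realizing $\operatorname{dist}(B_i,Z_{i+1})$. Call the segments $q_ip_{i+1}$ *connectors*. The boxes and connectors together form a connected set.

The difference $P-E$ is the total length of the parts of the sides of $\bigvee_iB_i$ on which $\nu_j=0$. The projections of the connectors cover these parts, so
$$P\le E+D\le(1+2\Lambda)E.$$

Now consider the closed polygon $p_1q_1p_2q_2\cdots p_lq_l$. For almost every $t$, it crosses the hyperplane $\{x_j=t\}$ an even number of times. Say that $\iota$ of these crossings are on the segments $p_iq_i\subset B_i$, and $\chi$ are on connectors.

We have $\iota\le\nu_j(t)$, and $\iota=1$ forces $\chi\ge1$. Hence $\iota\le2(\nu_j(t)-1)^++\chi$. Integrating, the polygon has length at most $2P+2D\le(2+8\Lambda)E$. It passes through a point of each merged set.

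The total size of all boxes starts at zero. Growth adds $2mG$ to it in all, and each merge subtracts its $E$. Thus $\sum E\le2mG$. Shortcutting the polygons yields a connected graph on $Z$, and so
$$\operatorname{mst}(Z)\le2m(2+8\Lambda)G,\qquad\sum_{\rm merges}P\le2m(1+2\Lambda)G.\tag{6}$$

**Step 3: Few large shells meet a box.** Let $Q$ be a box of positive size. We claim that a family of pairwise unrelated shells, each meeting $Q$ and of size at least $\ell(Q)$, has at most $\kappa:=2m(4m)^m$ members.

Cut $Q$ into $(4m)^m$ congruent cells, each of size $\ell(Q)/(4m)$. For each shell $R$ of the family, choose a point of $R\cap Q$. From this point, $R$ extends by at least $\ell(R)/(2m)$ in one of the $2m$ signed coordinate directions.

If there are more than $\kappa$ shells, two of them share a cell and a direction. Call them $R$ and $R'$, with $\lambda:=\ell(R)\le\ell(R')$, and let $\alpha$ be the node of $R$. They contain parallel segments of length $\lambda/(2m)$ whose starting points are within $\lambda/(4m)$ of each other. Hence $e(R,R')\ge\lambda/(4m)$, and
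$$\Lambda\,e(R,R')\ge2\lambda>\lambda+\frac{\lambda}{4m}\ge\operatorname{dist}(R',Z_\alpha).$$
This contradicts (5).

**Step 4: The average shell has few rivals.** Let $R$ be a shell of $\alpha$. A node $\beta$ is a *rival* of $R$ if $\bar B_\beta$ meets $R$, and $\beta$ is a sibling of $\alpha$ or of an ancestor of $\alpha$. Let $\deg R$ be the number of rivals. We show that the weighted mean of $\deg R$ is at most
$$\Delta:=\kappa\big(1+8m(1+2\Lambda)\big).\tag{7}$$

The rivals of $R$ have pairwise disjoint sets. By Step 3 with $Q=R$, at most $\kappa$ of them satisfy $\ell(\bar B_\beta)\ge\ell(R)$. It remains to count the smaller rivals.

Let $S_j(\beta)$ be the set of $t$ that lie in the $j$th side of $\bar B_\beta$ and also in the $j$th side of $\bar B_{\beta'}$ for some other sibling $\beta'$. If the final boxes of $\nu$ children of a given parent cover $t$, their contribution to $\sum_\beta\mathbf 1_{S_j(\beta)}(t)$ is at most $2(\nu-1)^+$.

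The parent is obtained from its children by merges alone. These merges bring the number of boxes covering $t$ down to at most one, and each lowers that number by at most its own $(\nu_j(t)-1)^+$. By (6),
$$\sum_{\beta,j}|S_j(\beta)|\le2\sum_{\rm merges}P\le4m(1+2\Lambda)G.\tag{8}$$

Fix $\beta$. Consider the shells $R$ that have $\beta$ as a rival and are larger than $\bar B_\beta$. We may ignore final boxes, which have weight zero. Each remaining $R$ was the box of a sink, so it meets $\bar B_\beta$ without containing it.

Hence, for some $j$, an endpoint $t$ of the $j$th side of $R$ lies in the $j$th side of $\bar B_\beta$. Since $R$ is contained in the final box of a sibling of $\beta$, we have $t\in S_j(\beta)$.

Fix $j$, $t$, and the choice of left or right endpoint. Distinct shells with this endpoint are unrelated, because related shells are strictly nested. By Step 3 with $Q=\bar B_\beta$, at most $\kappa$ of the shells under consideration have this endpoint.

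Endpoints move at unit speed in $s$. So these shells have total weight at most $2\kappa\sum_j|S_j(\beta)|$. Summing over $\beta$ and using (8) proves (7).

**Step 5: Selection.** For every pair of siblings, pick a winner by an independent fair coin. *Keep* a shell $R$ of $\alpha$ if each rival of $R$ loses to its sibling whose set contains $Z_\alpha$. This has probability $2^{-\deg R}$. By Jensen's inequality and (7), some outcome keeps weight at least
$$G':=2^{-\Delta}G.$$
Fix such an outcome.

Unrelated kept shells are disjoint. Otherwise, let $\beta,\beta'$ be the two children of their lowest common ancestor that lead to them. Each is a rival of the shell belonging to the other, so each would have to lose to the other.

Within a node, the kept parameters form an initial interval, since the set of rivals increases with $s$.

**Step 6: Trimming.** The kept shells containing a given point $z$ form a nested chain. Along this chain, the distance from $z$ to the nearest face increases at least as fast as the weight accumulates. So the kept shells that contain $z$, but do not contain $z+[-r,r]^m$ in their interior, have weight at most $r$.

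Let $d_\infty$ be the $\ell_\infty$ diameter of $Z$. Every shell that is not a final box omits a point of $Z$. Thus discarding the kept shells that contain $z_0$ costs weight at most $d_\infty$. Next discard the shells of each node $\alpha$ whose interior fails to contain $z_i+[-\delta,\delta]^m$ for some $z_i\in Z_\alpha$. This costs at most $k\delta$.

Each node retains an interval of parameters. A compact subinterval $[s_1,s_2]$ of nearly full length gives the moat $B_\alpha^{s_2}\setminus\operatorname{int}B_\alpha^{s_1}$. These moats are pairwise disjoint: unrelated ones by Step 5, and related ones by strict nesting. They satisfy properties 1 and 2, and their total width can be made to exceed any number below $G'-d_\infty-k\delta$.

Alternatively, some $z_i$ is at $\ell_\infty$ distance at least $d_\infty/2$ from $z_0$. A single cubical moat about $z_i$, or the empty family, achieves any total width below $d_\infty/2-\delta$.

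Averaging these two bounds with coefficients $1/3$ and $2/3$ shows that the larger is at least $G'/3-k\delta$. So some family has total width at least $G'/4-k\delta$. By (6), the theorem holds with
$$c_m:=\frac{2^{-\Delta}}{8m(2+8\Lambda)}.\qquad∎$$

### C. Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Apply Theorem 3 to $Z=\{\zeta(y_0),\dots,\zeta(y_N)\}$, with $z_0=\zeta(y_0)$ and $\delta=0$. For each moat $B^w\setminus\operatorname{int}B$, set
$$I:=\zeta^{-1}(\operatorname{int}B),\qquad O:=\zeta^{-1}(B^w).$$
At a point of $\partial O$, some output $\zeta_j$ equals an endpoint of the $j$th side of $B^w$. To enter $I$, that output must move inward by more than $w$. By Lemma 2(i) applied to $\pm\zeta_j$, the pair $(I,O)$ is a barrier with delay $w/(1+\varepsilon)$ for every $\varepsilon>0$.

These barriers have disjoint moats, and each $I$ contains a target. Lemma 3 gives $T\ge c_m\operatorname{mst}(Z)$ for all $T>\Theta_{\rm any}$, which is the first claim.

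A depth-first order has $\ell_1$ length at most $2\operatorname{mst}(Z)$ in the output space. The second claim now follows from (1). ∎

*Proof of Theorem 1.* The first inequality is immediate, as is the case $T=0$. Let $T>0$ and $\delta:=-V_{\rm any}(T)\ge0$. All distances are measured in $\|\cdot\|_H$.

It suffices to find a polygonal route from $y_0$, of length at most $C_nT$, that has a vertex within $\delta$ of every target. Order the targets by these vertices. Lemmas 1 and 2(iii) then give $V_\pi(C_nT)\ge-\delta$.

We use the volume bound that a ball of radius $ar$ has an $r$-net with at most $(2a+1)^n$ points.

*Case $\delta>T$.* By (3), every target is within $T+\delta$ of $y_0$. It is therefore within $\delta-T$ of the ball of radius $2T$ about $y_0$. Round trips from $y_0$ to the points of a $T$-net of that ball give a suitable route, of length at most $4\cdot5^nT$.

*Case $\delta\le T$.* Choose $p_1,\dots,p_n$ in the compact symmetric set $\{H\le1\}$ so as to maximize $|\det(p_1,\dots,p_n)|$, as in Auerbach's lemma. By Cramer's rule, every $p$ in this set is a combination of the $p_j$ with coefficients in $[-1,1]$. Hence $\zeta(x):=(p_j\cdot x)_j$ satisfies $H(\pm\nabla\zeta_j)\le1$ and
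$$\|\zeta(v)\|_\infty\le\|v\|_H\le\|\zeta(v)\|_1.\tag{9}$$

Let $Y$ be a maximal subset of $\{y_0,\dots,y_N\}$ that contains $y_0$ and has pairwise distances greater than $4\delta$. Put $k:=|Y|-1$.

We first show that $k\delta\le T$, for which we may assume $\delta>0$. About each point of $Y\setminus\{y_0\}$, take the closed ball of radius $2\delta$ and the open ball of radius $\delta+\eta$. By (3), they form a barrier whose delay is as close to $\delta$ as we wish. The outer balls are disjoint, so Lemma 3 gives the claim.

Next apply Theorem 3 to $\zeta(Y)$ with this $\delta$, and pull the moats back as in the previous proof. By (9), each inner set contains the closed $\delta$-ball about a target. Lemma 3 gives
$$c_n\operatorname{mst}(\zeta(Y))\le T+k\delta\le2T.$$

By (9), traversing the doubled spanning tree gives a route through $Y$ of length at most $4T/c_n$. If $\delta=0$, this route visits all targets.

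Otherwise, at each point of $Y$, add round trips to the points of a $\delta$-net of the surrounding ball of radius $4\delta$. By the maximality of $Y$, every target is then within $\delta$ of a vertex. The added length is at most $(k+1)\,9^n\cdot8\delta\le16\cdot9^nT$.

Thus $C_n:=4/c_n+16\cdot9^n$ works in both cases. ∎

### D. Proof of Theorem 4

For $w>0$, define the *basin*
$$\mathcal B(y,w):=\{z:\rho(z,y)\le w\}=\{z:V_{\rm R}(z,y,w)=0\}.$$
It is closed by continuity and bounded by the linear growth of $f$.

Suppose $y_0\notin\mathcal B(y,w)$, and let $O$ be a compact neighborhood of the basin that omits $y_0$. On $\partial O$, the function $V_{\rm R}(\cdot,y,w)$ is bounded above by a negative constant. So $O$, together with a small open ball about $y$, is a barrier with delay $w$. Disjoint basins that omit $y_0$ thus give barriers with disjoint moats.

If $z$ lies in both $\mathcal B(y,w)$ and $\mathcal B(y',w)$, then
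$$\rho(y,y')\le\rho(y,z)+\rho(z,y')\le(K+1)w.\tag{10}$$

*(a)* We adapt the counting argument for nearest-neighbor tours [16]. Relabel the targets so that $\pi$ is the identity, and let $\rho_{(k)}$ be the $k$th largest leg $\rho(y_{i-1},y_i)$.

Take the starting points of the $k$ largest legs, together with $y_N$. By the nearest-neighbor rule, the travel time from any of these $k+1$ points to a later one is at least $\rho_{(k)}$.

For $w<\rho_{(k)}/(K+1)$, their basins are disjoint by (10). At most one of them contains $y_0$, so at least $k$ are basins of targets that omit $y_0$. Lemma 3 gives $kw\le\Theta_{\rm any}$. Hence
$$\rho_{(k)}\le\frac{K+1}{k}\,\Theta_{\rm any}.$$
Sum over $k$ and use (1).

*(b)* Put $a:=\min_{i=1,2}\rho(y_0,y_i)$ and $b:=\rho(y_1,y_2)$. Then $\Theta_{\rm ord}=a+b$ and $\Theta_{\rm any}\ge a$.

Take $0<w<\min\{a,b/2\}$ and $0<w'<b$. By (10), the basins $\mathcal B(y_1,w)$ and $\mathcal B(y_2,w)$ are disjoint, and they omit $y_0$. Form the corresponding barriers. Choose $\eta$ so small that the closed $\eta$-balls about the targets lie in the inner sets, and that $(*)$ holds between the targets in both directions for time $w'$.

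The adversary follows the strategy of Lemma 3 until the state first hits one of these closed balls. This takes time at least $w$. It then defends the other target for time $w'$. Thus $V_{\rm any}(w+w')\le-\eta$, and
$$\Theta_{\rm any}\ge\min\{a,b/2\}+b.$$

If $a\le b/2$, the price is $1$. Otherwise $b\le\frac23\Theta_{\rm any}$, and so $a+b\le\frac53\Theta_{\rm any}$. Letting $\mu\to\infty$ in (2) shows that $5/3$ is sharp. ∎
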